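\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ov}{\mathcal{O}_\Phi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\id}{\operatorname{id}}

\title{A Straight-Line Proof of the Quotient Homology Theorem\\ for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network $\Phi$ is affine on each of finitely many polyhedra. The quotient homology theorem of Beshkov states that $H_k(\Phi(\M))\simeq H_k(\M/\Ov)$ whenever these polyhedra meet a compact input manifold $\M$ in convex sets. Here $\M/\Ov$ collapses only the fibers over outputs shared by two or more polyhedra.

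We give a short elementary proof of this theorem. One explicit formula moves each input along a straight line inside its own polyhedron, and it yields a homotopy inverse of the natural map $\M/\Ov\to\Phi(\M)$ together with both homotopies. The proof needs no rank decomposition, no continuous choice of points in fibers, and no Vietoris--Begle or nerve theorem. We also show that the polyhedra must be taken closed: for disjoint activation cells, the statement fails in a network with two hidden neurons.
\end{abstract}

\section{Introduction}

A neural network can change the topology of its input by sending different points to the same output. Such changes have been measured layer by layer with persistent homology \citep{naitzat}. For ReLU networks they can also be studied through the polyhedra on which the network is affine \citep{liu}, and through the rank of the network on each of them \citep{rank}.

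\citet{beshkov} separates identifications made inside one polyhedron from \emph{overlaps} between the images of different polyhedra. The main theorem of that paper (Theorem 3.2, restated as Theorem B.5) says that the overlaps alone determine the homology of a representation, provided that each polyhedron meets the input manifold in a convex set. The reason to expect this is that every remaining fiber is convex. The difficulty lies in passing from single fibers to the whole space.

We know of two earlier arguments for this passage, both in Appendix B of that paper. The first sorts the fibers into rank and overlap classes, chooses a point in each uncollapsed fiber, and contracts the fiber to it. This requires the chosen points to vary continuously, which cannot always be arranged (Proposition~\ref{prop:helix}). The second is a remark that invokes the Vietoris--Begle theorem \citep{spanier}. It leaves the passage to that theorem, which concerns Alexander--\v{C}ech cohomology. To reach singular homology in this way one must also control the local structure of the quotient.

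\subsection{Our contributions}

We let points leave their fibers. Only finitely many preimages are chosen, and we interpolate between them with weights that depend on the output alone. The weights are built so that a shared output stays shared as it moves, which is all that is needed for the motion to descend to the quotient. This gives a homotopy equivalence, using only convexity and basic facts about quotient maps. The whole proof is in Appendix~\ref{app:proofs}, and it uses no result of \citet{beshkov}.

The ingredients come from proofs of the nerve theorem. Partitions of unity appear there in \citet{weil}, and \citet{bendich} interpolate linearly between points chosen in intersections of convex sets. The closest work in method is Section 3 of \citet{bauer}, which combines these two ideas in an elementary proof of the nerve theorem for closed convex covers. That theorem does not apply directly here, since $\M/\Ov$ is not given as a union of convex sets. What we add is to lift a single interpolation to all the polyhedra at once, so that no nerve has to be built.

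\section{Regions and Overlaps of Neural Networks}

Throughout, $\M\subset\R^n$ is compact. It may be a manifold with or without boundary, although we never use this. The map $\Phi:\R^n\to\R^m$ is the output of a ReLU network at any fixed layer. Homology is singular homology.

\subsection{Cells and polyhedra}

The \emph{codeword} of an input records which neurons, up to the chosen layer, have positive output. The inputs with a given codeword form a \emph{cell}, and we write $A_1,\dots,A_N$ for the nonempty cells. Each cell is cut out by finitely many affine inequalities, some of which may be strict, and $\Phi$ is affine on it.

\begin{definition}
The \emph{polyhedra} of $\Phi$ are the closures $G_i=\overline{A_i}$. They are finite intersections of closed half-spaces, they cover $\R^n$, and $\Phi$ is affine on each of them.
\end{definition}

\citet{beshkov} describes the regions both by codewords (Definition 2.2 there) and by closed half-spaces (Section 2.1, Definition A.1 and the linear program that detects overlaps). We use the closed description. Section~\ref{sec:closed} shows that the theorem is false for the other one.

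\subsection{The overlap quotient}

For a set $B\subset\R^m$, define an equivalence relation on $\M$ by
\[
x\sim_B x'\quad\Longleftrightarrow\quad x=x'\ \text{ or }\ \Phi(x)=\Phi(x')\in B .
\]
We give $\M/{\sim_B}$ the quotient topology and write $p:\M\to\M/{\sim_B}$ for the projection. The \emph{natural map} $\sigma:\M/{\sim_B}\to\Phi(\M)$ is the continuous map determined by $\sigma\circ p=\Phi$.

\begin{definition}[\citealp{beshkov}]\label{def:overlap}
Let the supporting set $R$ be either $\R^n$ or $\M$, and put
\begin{equation}\label{eq:B}
B=\bigcup_{i\ne j}\Phi(R\cap G_i)\cap\Phi(R\cap G_j).
\end{equation}
The \emph{overlap decomposition} $\Ov$ consists of the nonempty fibers of $\Phi|_\M$ over points of $B$. Collapsing each of them to its own point gives $\M/\Ov=\M/{\sim_B}$.
\end{definition}

The two choices of $R$ differ in whether a point outside $\M$ may witness an overlap. We treat both.

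\section{From Overlaps to a Homotopy Equivalence}

\subsection{The quotient homology theorem}

The following statement contains Beshkov's theorem. Convexity may be assumed for either the polyhedra or the cells.

\begin{theorem}\label{thm:main}
Suppose that all the sets $\M\cap G_i$ are convex, or that all the sets $\M\cap A_i$ are convex. Then $\sigma:\M/\Ov\to\Phi(\M)$ is a homotopy equivalence. In particular,
\[
H_k(\Phi(\M))\simeq H_k(\M/\Ov)
\]
for every $k$ and every coefficient group.
\end{theorem}

There is no assumption of general position, and the convex sets need not be polytopes. The theorem is a special case of one that does not mention networks.

\begin{theorem}\label{thm:convex}
Let $\M=C_1\cup\dots\cup C_N$ with each $C_i\subset\R^n$ compact and convex, and let $\Phi:\M\to\R^m$ be affine on each $C_i$. Let $B\subset\R^m$ be a finite union of closed convex sets that contains $\Phi(C_i)\cap\Phi(C_j)$ whenever $i\neq j$. Then $\sigma:\M/{\sim_B}\to\Phi(\M)$ is a homotopy equivalence.
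\end{theorem}

\subsection{Moving along straight lines}

The idea is as follows. Sort the outputs according to which of the sets $\Phi(C_i)$, and which convex pieces of $B$, contain them. Pick one sample of each kind. Move every output $y$ in a straight line to a weighted average of the samples, giving weight zero to any sample that misses one of the sets containing $y$. By convexity, $y$ never leaves any of these sets.

Replacing the samples by preimages in $C_i$ lifts this motion to $C_i$. The lifts to two different pieces may disagree. However, they only have to be compared over $B$, where the quotient identifies them. Appendix~\ref{app:proofs} gives the formulas and proves both theorems.

\section{Discussion}

\subsection{Why points have to leave their fibers}

Contracting each fiber within itself would produce a continuous map $\pi$ with $\sigma\circ\pi=\id$. Proposition~\ref{prop:helix} gives a one-layer network on a convex body for which there is no such map. Our construction asks only that $\sigma\circ\pi$ preserve finitely many convex sets. This is why finitely many choices are enough.

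\subsection{Closed polyhedra versus disjoint cells}\label{sec:closed}

If the cells $A_i$ replace the polyhedra $G_i$ in \eqref{eq:B}, then $B$ need not be closed and the quotient need not be Hausdorff. In Proposition~\ref{prop:cells} the two ends of an interval are glued along half-open segments. This creates a one-dimensional homology class, although the image is an interval. With closed polyhedra the fiber between the two segments is also collapsed, and the class disappears. Outputs attained on shared faces must therefore count as overlaps if the theorem is to hold under convexity alone.

\section{Conclusion}

The quotient homology theorem follows from one straight-line homotopy on the outputs, lifted to each convex piece of the input. Since the result is a homotopy equivalence, the overlap quotient also determines the homotopy groups and the cohomology ring of the representation.

\begin{thebibliography}{10}

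\bibitem[Bauer et~al.(2023)]{bauer}
U.~Bauer, M.~Kerber, F.~Roll and A.~Rolle.
A unified view on the functorial nerve theorem and its variations.
\emph{Expositiones Mathematicae}, 41, 2023. arXiv:2203.03571.

\bibitem[Bendich et~al.(2007)]{bendich}
P.~Bendich, D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer and D.~Morozov.
Inferring local homology from sampled stratified spaces.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Beshkov(2026)]{beshkov}
K.~Beshkov.
A quotient homology theory of representation in neural networks.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2502.01360.

\bibitem[Beshkov and Einevoll(2024)]{rank}
K.~Beshkov and G.~T. Einevoll.
A rank decomposition for the topological classification of neural representations.
arXiv:2404.19710, 2024.

\bibitem[Hatcher(2002)]{hatcher}
A.~Hatcher.
\emph{Algebraic Topology}. Cambridge University Press, 2002.

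\bibitem[Liu et~al.(2023)]{liu}
Y.~Liu, C.~M. Cole, C.~Peterson and M.~Kirby.
ReLU neural networks, polyhedral decompositions, and persistent homology.
arXiv:2306.17418, 2023.

\bibitem[Naitzat et~al.(2020)]{naitzat}
G.~Naitzat, A.~Zhitnikov and L.-H. Lim.
Topology of deep neural networks.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Spanier(1966)]{spanier}
E.~H. Spanier.
\emph{Algebraic Topology}. McGraw-Hill, 1966.

\bibitem[Weil(1952)]{weil}
A.~Weil.
Sur les th\'eor\`emes de de Rham.
\emph{Commentarii Mathematici Helvetici}, 26:119--145, 1952.

\end{thebibliography}

\appendix

\section{Prerequisites}\label{app:pre}

\subsection{Polyhedra}\label{app:poly}

The image of a closed convex polyhedron under an affine map is again a closed convex polyhedron \citep[Theorem 19.3]{rockafellar}. We need this only when $R=\R^n$.

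\subsection{Quotient maps}\label{app:quot}

If $q$ is a quotient map and $f\circ q$ is continuous, then $f$ is continuous. Composites of quotient maps are quotient maps, and so is every continuous surjection from a compact space to a Hausdorff space. If $q$ is a quotient map, then so is $q\times\id_{[0,1]}$ \citep[Proposition A.17]{hatcher}.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $X=\M/{\sim_B}$, $Y=\Phi(\M)$ and $Y_i=\Phi(C_i)$. Let $\K$ be the finite family consisting of the sets $Y_i$ and the closed convex sets whose union is $B$, with empty sets omitted. Every member of $\K$ is closed and convex.

\medskip\noindent\textbf{Step 1: move the outputs.}
Since $\K$ is finite, there is a finite set $S\subset Y$ such that each $y\in Y$ lies in exactly the same members of $\K$ as some $s\in S$. For $s\in S$ and $y\in Y$ put
\[
w_s(y)=\prod_{K\in\K,\ s\notin K}\operatorname{dist}(y,K),
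\qquad
\lambda_s(y)=\frac{w_s(y)}{\sum_{s'\in S}w_{s'}(y)},
\]
where an empty product is $1$. The members of $\K$ are closed, so $w_s(y)>0$ when $s$ lies in the same members as $y$. The denominator is therefore positive, and the $\lambda_s$ are continuous, nonnegative and sum to $1$. By construction,
\begin{equation}\label{eq:zero}
\lambda_s(y)=0\quad\text{whenever some }K\in\K\text{ contains $y$ but not $s$.}
\end{equation}
For $t\in[0,1]$ define
\[
r_t(y)=(1-t)\,y+t\sum_{s\in S}\lambda_s(y)\,s .
\]
If $y\in K\in\K$, then \eqref{eq:zero} makes $r_t(y)$ a convex combination of points of $K$, so $r_t(y)\in K$. Thus $r_t$ is a homotopy of maps $Y\to Y$, with $r_0=\id_Y$ and $r_t(Y\cap B)\subset B$.

\medskip\noindent\textbf{Step 2: lift to each piece.}
For each $i$ and each $s\in S\cap Y_i$, choose $x_{i,s}\in C_i$ with $\Phi(x_{i,s})=s$. For $x\in C_i$ define
\[
h^i_t(x)=(1-t)\,x+t\sum_{s\in S\cap Y_i}\lambda_s(\Phi(x))\,x_{i,s}.
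\]
Since $\Phi(x)\in Y_i$, the weights with $s\notin Y_i$ vanish by \eqref{eq:zero}. So $h^i_t(x)$ is a convex combination of points of $C_i$, and it lies in $C_i$. As $\Phi$ is affine on $C_i$,
\begin{equation}\label{eq:lift}
\Phi(h^i_t(x))=r_t(\Phi(x)).
\end{equation}

\medskip\noindent\textbf{Step 3: pass to the quotient.}
Define $F_t:X\to X$ and $\pi:Y\to X$ by
\[
F_t(p(x))=p(h^i_t(x)),\qquad \pi(\Phi(x))=p(h^i_1(x))\qquad(x\in C_i).
\]
To see that both are well defined, let $x\in C_i$ and $x'\in C_j$ have the same output $y$.
\begin{itemize}
\item If $y\in B$, then by \eqref{eq:lift} the points $h^i_t(x)$ and $h^j_t(x')$ have the same output $r_t(y)\in B$. So $p$ identifies them, for every $t$.
\item If $y\notin B$, then $i=j$ by the hypothesis on $B$. This settles $\pi$, because $h^i_1(x)$ depends on $x$ only through $y$. It also settles $F_t$, because here $p(x)=p(x')$ forces $x=x'$.
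\end{itemize}
Let $C=\bigsqcup_iC_i$, which is compact. By Appendix~\ref{app:quot}, the surjections $C\to Y$, $C\to\M\to X$ and $C\times[0,1]\to X\times[0,1]$ are quotient maps. Since $p(h^i_t(x))$ is continuous on $C\times[0,1]$, the map $\pi$ and the homotopy $F$ are continuous.

Finally, $\pi\circ\sigma=F_1$ is homotopic to $F_0=\id_X$, and by \eqref{eq:lift}, $\sigma\circ\pi=r_1$ is homotopic to $r_0=\id_Y$.
\end{proof}

It remains to check that a network satisfies these hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_i=\M\cap G_i$ under the first assumption and $C_i=\overline{\M\cap A_i}$ under the second. In both cases the $C_i$ are compact, convex and cover $\M$, and $C_i\subset R\cap G_i$. So $\Phi$ is affine on $C_i$, and the set $B$ in \eqref{eq:B} contains $\Phi(C_i)\cap\Phi(C_j)$ for $i\ne j$.

The set $\Phi(R\cap G_i)$ is a closed polyhedron if $R=\R^n$, and it equals $\bigcup_j\Phi(C_j\cap G_i)$ if $R=\M$. Either way it is a finite union of closed convex sets, and hence so is $B$. Theorem~\ref{thm:convex} now applies, and a homotopy equivalence induces isomorphisms on homology.
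\end{proof}

\section{Examples}

Neither example is used in the proofs above. The first puts a standard example from convex geometry into the form of a network.

\begin{proposition}\label{prop:helix}
There are a one-layer network and a compact convex manifold with boundary $\M$ for which $\sigma:\M/\Ov\to\Phi(\M)$ has no continuous right inverse.
\end{proposition}

\begin{proof}
Let $\M\subset\R^3$ be the convex hull of the helix $\gamma(\theta)=(\cos\theta,\sin\theta,\theta)$, $0\le\theta\le2\pi$. It is compact and convex with nonempty interior, so it is a topological ball. Let
\[
\Phi(x)=(\relu(x_1+2),\relu(x_2+2)).
\]
Then $\Phi(\M)$ is the unit disk centered at $(2,2)$. Three of the four polyhedra map into the coordinate axes, which miss this disk. Hence $\Ov$ is empty and $\sigma=\Phi|_\M$.

For $0<\theta<2\pi$, the point $y_\theta=\Phi(\gamma(\theta))$ is an extreme point of the disk. A convex combination of helix points can therefore map to $y_\theta$ only if every point with positive weight does. So $\gamma(\theta)$ is the only preimage of $y_\theta$ in $\M$, and a right inverse must send $y_\theta$ to $\gamma(\theta)$. As $\theta\to0$ and as $\theta\to2\pi$, the points $y_\theta$ have the same limit and the points $\gamma(\theta)$ do not.
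\end{proof}

The quotient in the second example is a variant of the familiar non-Hausdorff branching line.

\begin{proposition}\label{prop:cells}
If $G_i$ is replaced by $A_i$ in Definition~\ref{def:overlap}, the homology isomorphism of Theorem~\ref{thm:main} can fail, for either supporting set and even when $\M$ is convex.
\end{proposition}

\begin{proof}
Let $\M=[-2,2]$ and $\Phi(x)=\relu(x-1)+\relu(-x-1)$. Then $\Phi(\M)=[0,1]$, so $H_1(\Phi(\M);\mathbb{Z})=0$. The cells are $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$, and each meets $\M$ in a convex set. Only the middle cell attains the output $0$, while both outer cells attain every output in $(0,1]$ within $\M$. For either supporting set, the quotient $X$ thus identifies $x$ with $-x$ for $1<|x|\le2$, and nothing else.

The sets $\M\setminus\{0\}$ and $(-1,1)$ are open unions of equivalence classes, so their images $U$ and $V$ form an open cover of $X$. The set $U$ is path connected, because $p([-2,0))$ and $p((0,2])$ share the point $p(2)$. The map $p$ is injective and open on $(-1,1)$. So $V$ is an open interval, and $U\cap V=V\setminus\{p(0)\}$ has two path components. The reduced Mayer--Vietoris sequence of this open cover \citep[Section 2.2]{hatcher} contains the exact piece
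\[
H_1(X;\mathbb{Z})\longrightarrow\widetilde H_0(U\cap V;\mathbb{Z})=\mathbb{Z}\longrightarrow\widetilde H_0(U;\mathbb{Z})\oplus\widetilde H_0(V;\mathbb{Z})=0 .
\]
Therefore $H_1(X;\mathbb{Z})\neq0$.
\end{proof}

\end{document}
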